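# One sweep suffices: a short proof that the univariate Laplacian MMD is computable in log-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bodenham and Kawahara (2023) proved that the unbiased maximum mean discrepancy (MMD) statistic with the Laplacian kernel can be computed exactly from $n$ real observations in $\mathcal{O}(n\log n)$ time and $\mathcal{O}(n)$ space. Their proof and its later versions have two stages: the statistic is reduced to three auxiliary kernel sums, and each sum is then evaluated quickly. This paper gives a proof without the first stage. The coefficients of the statistic are placed inside a single loop over the sorted data, and multiplying out that loop gives the definition of the statistic. The correctness of the original `euMMD` algorithm follows by setting all coefficients equal to one. Separately, the time bound is shown to be optimal for computation trees.

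**Keywords** Two-sample testing · MMD · Laplacian kernel · Horner's rule

## 1 Introduction

The *maximum mean discrepancy* (MMD) test (Gretton et al. 2012) compares two samples through the values of a kernel on all pairs of observations, so evaluating its statistic from the definition takes quadratic time. For real-valued data and the Laplacian kernel, Bodenham and Kawahara (2023, Prop. 8) showed that their algorithm `euMMD` obtains the exact value in $\mathcal{O}(n\log n)$ time and $\mathcal{O}(n)$ space.

Their proof uses three lemmas on rearranging double sums to pass to the lower triangles of three sorted kernel matrices, with the cross term recovered by subtraction. It then derives a recursion for each triangle. Zhong et al. (2026) repeat this derivation. The shortest account known to us is that of Choi et al. (2026, Sect. 3), who keep the three triangles and the subtraction, and evaluate each triangle by factorising the kernel and taking prefix sums.

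In this paper we show that the statistic need not be taken apart. The coefficient of a pair of observations depends only on which samples they come from, so the coefficients form a $2\times2$ matrix. A loop that accumulates rows of this matrix computes the whole statistic, and checking it takes one telescoping product.

The loop rests on an old idea. It is a form of Horner's rule, and sums of exponentials over sorted points have long been evaluated recursively in numerical analysis (Yarvin and Rokhlin 1999) and in density estimation (Chen 2006; Hofmeyr 2018; Langrené and Warin 2020). Writing the MMD as one weighted sum over the pooled sample is also standard; see Pan et al. (2011) for the biased statistic. Our contribution is to combine the two so that the reduction stage disappears for the unbiased statistic.

Section 2 fixes notation and recalls `euMMD`. Section 3 contains the whole proof, followed by a comparison with earlier arguments. Section 4, which is not needed for that proof, gives a matching lower bound. All complexities are worst-case.

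## 2 Background

Let $\mathbf{x}=(x_1,\dots,x_{n_1})$ and $\mathbf{y}=(y_1,\dots,y_{n_2})$ be real samples with $n_1,n_2\ge2$, and put $n=n_1+n_2$. Ties are allowed, both within and between samples. For $\beta>0$, the Laplacian kernel is $k(a,b)=\exp(-\beta|a-b|)$, and the unbiased statistic is

$$
\mathrm{MMD}^2(\mathbf{x},\mathbf{y})=\frac{\sum_{i\ne j}k(x_i,x_j)}{n_1(n_1-1)}+\frac{\sum_{p\ne q}k(y_p,y_q)}{n_2(n_2-1)}-\frac{2\sum_{i,p}k(x_i,y_p)}{n_1n_2}. \tag{1}
$$

List the pooled observations as $z_1,\dots,z_n$, in any order. Give $z_i$ the label $s_i=1$ if it comes from $\mathbf{x}$ and $s_i=2$ if it comes from $\mathbf{y}$. In this notation Eq. (1) reads

$$
\mathrm{MMD}^2(\mathbf{x},\mathbf{y})=\sum_{j\ne i}C_{s_js_i}\,k(z_j,z_i),
\qquad
C=\begin{pmatrix}\dfrac{1}{n_1(n_1-1)}&-\dfrac{1}{n_1n_2}\\[2ex]-\dfrac{1}{n_1n_2}&\dfrac{1}{n_2(n_2-1)}\end{pmatrix}. \tag{2}
$$

The sum is over ordered pairs, so each mixed pair occurs twice, which accounts for the factor 2 in Eq. (1).

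We use the cost model implicit in Bodenham and Kawahara (2023): a real number occupies one unit of space, and an arithmetic operation, comparison or exponential takes one unit of time. The only outside facts used in Sect. 3 are that merge sort orders $m$ records in $\mathcal{O}(m\log m)$ time and $\mathcal{O}(m)$ space, and that two sorted lists can be merged in linear time and space (Cormen et al. 2009, Sect. 2.3).

### 2.1 The `euMMD` algorithm

The algorithm of Bodenham and Kawahara (2023) has a subroutine `TriSSL`. Given $z_1\le\dots\le z_m$, it starts from $R=S=0$, performs

$$
R\leftarrow(R+1)\exp(-\beta[z_i-z_{i-1}]),\qquad S\leftarrow S+R
$$

for $i=2,\dots,m$, and returns $S$. The main routine sorts $\mathbf{x}$ and $\mathbf{y}$ by merge sort and merges them into $\mathbf{z}$. It applies `TriSSL` to these three lists to obtain $T_1$, $T_2$ and $T_4$ respectively, sets $T_3=T_4-T_1-T_2$, and returns $2(C_{11}T_1+C_{22}T_2+C_{12}T_3)$. We assume nothing about this procedure beyond its description.

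## 3 Proposed proof: a single sweep

In Algorithm 1, $R=(R[1],R[2])$ is a vector and $C_s$ denotes row $s$ of $C$.

**Algorithm 1** `Sweep`

> **Input:** $\beta>0$; data $z_1\le\dots\le z_n$ with labels $s_1,\dots,s_n\in\{1,2\}$; a $2\times2$ matrix $C$
>
> 1: $R\leftarrow(0,0)$, $\;S\leftarrow0$
>
> 2: **for** $i=2,\dots,n$ **do**
>
> 3: $\qquad D_i\leftarrow\exp(-\beta[z_i-z_{i-1}])$
>
> 4: $\qquad R\leftarrow(R+C_{s_{i-1}})\,D_i$
>
> 5: $\qquad S\leftarrow S+R[s_i]$
>
> **Output:** $S$

The main result is

**Proposition 1** *Sort the pooled observations together with their labels, and run* `Sweep` *with the matrix $C$ of Eq. (2). Then $2S=\mathrm{MMD}^2(\mathbf{x},\mathbf{y})$, and the computation takes $\mathcal{O}(n\log n)$ time and $\mathcal{O}(n)$ space.*

*Proof* The row $C_{s_j}$ enters $R$ at step $j+1$ and is then multiplied in turn by $D_{j+1},D_{j+2},\dots$. At each step $i>j$ it therefore contributes to $S$ the amount

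$$
C_{s_js_i}\,D_{j+1}\cdots D_i=C_{s_js_i}\exp(-\beta[z_i-z_j])=C_{s_js_i}\,k(z_j,z_i),
$$

because the exponents telescope and $z_j\le z_i$. Nothing else enters $R$ or $S$, so

$$
S=\sum_{j<i}C_{s_js_i}\,k(z_j,z_i). \tag{3}
$$

The summand is symmetric in $i$ and $j$, so $2S$ is the sum in Eq. (2). The cost is that of one merge sort and $n-1$ steps of constant cost. □

Proposition 8 of Bodenham and Kawahara (2023) asserts these bounds for `euMMD` in particular. That statement is

**Corollary 2** *The output of* `euMMD` *equals $\mathrm{MMD}^2(\mathbf{x},\mathbf{y})$, and is obtained in $\mathcal{O}(n\log n)$ time and $\mathcal{O}(n)$ space.*

*Proof* Equation (3) was derived for an arbitrary sorted list and an arbitrary matrix. When all entries of the matrix are 1, the two components of $R$ coincide and `Sweep` is `TriSSL`. Hence `TriSSL` sums $k$ over the unordered pairs of entries of its input. It follows that $T_1$ covers the pairs within $\mathbf{x}$, $T_2$ the pairs within $\mathbf{y}$, and $T_3$ the remaining, mixed, pairs. The output is thus Eq. (2) with its terms grouped by label. The cost is that of two merge sorts, one merge and three linear loops. □

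This completes the proof of the theorem.

**Remark 3** As an example, take $\mathbf{x}=(0,2)$, $\mathbf{y}=(1,3)$ and $\beta=\log2$. The labels are $1,2,1,2$ and every $D_i$ equals $\frac12$. The vector $R$ takes the values $(\frac14,-\frac18)$, $(0,\frac3{16})$ and $(\frac14,-\frac1{32})$, so $2S=2(-\frac18+0-\frac1{32})=-\frac5{16}$. Equation (1) gives $\frac14+\frac14-\frac{13}{16}=-\frac5{16}$.

**Remark 4** For the biased statistic the coefficients are products $w_sw_t$ of the signed weights $w_1=1/n_1$ and $w_2=-1/n_2$, so a scalar weighted kernel sum is enough. The unbiased coefficients have no such form, since $\det C>0$. Accumulating rows of $C$ avoids the need to factorise or decompose it.

### 3.1 Computing *p*-values

Reassigning observations to the two samples changes the labels, but not $C$, the sorted values or the $D_i$. A permutation test with $L$ permutations therefore needs one sort and $L+1$ sweeps. This recovers the $\mathcal{O}(n\log n+Ln)$ bound of Bodenham and Kawahara (2023, Sect. 3.2), whose idea of shuffling labels we follow. Here the permuted samples never have to be formed.

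### 3.2 Comparison with earlier proofs

Table 1 compares the routes to the $\mathcal{O}(n\log n)$ bound. It includes the route through density estimation, in which the decomposition of Langrené and Warin (2020, Eq. (9)) is applied to each sample and the diagonal terms are removed afterwards.

**Table 1** Steps used to obtain the unbiased statistic

| Argument | Auxiliary kernel sums | Correction by subtraction | Scans of the data |
|---|---|---|---|
| Bodenham and Kawahara (2023); Zhong et al. (2026) | three triangles | for the cross term | three, and a merge |
| Choi et al. (2026) | three triangles | for the cross term | three |
| Via density estimation | three blocks | for the diagonal | forward and backward for each sample |
| Proposition 1 | none | none | one |

The omitted work has not been moved into the loop. The derivation of Eq. (3) is word for word the same for a general matrix as for the matrix of ones. So the calculation needed for one unweighted triangle, which is only a component of the earlier proofs, now gives the entire result. The subtraction reappears in Corollary 2 only because it is an instruction of `euMMD`.

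The closest precedent for the use of labels is in Zhong et al. (2026, Sect. 3.2). To estimate the variance of the MMD, they obtain the row sums of the cross block from labelled forward and backward accumulators, and treat the two within-sample blocks separately.

## 4 Extension: a matching lower bound

Bodenham and Kawahara (2023, Sect. 5) ask whether order $n\log n$ is necessary for real-valued data. We show that it is, for algorithms built from the operations of Sect. 2.

Fix $n_1$, $n_2$ and $\beta$. A *computation tree* is a finite rooted tree with three kinds of node:

- A computation node has one child. It applies $+$, $-$, $\times$, $\div$ or $\exp$ to inputs, real constants or earlier values. No input may cause a division by zero.
- A comparison node has two children. It tests whether an available value is negative.
- A leaf outputs an available value.

The argument uses analytic continuation, which Shamos and Yuval (1976) used to bound the cost of computing the mean distance between points in the plane. We need two standard facts about a holomorphic function $g\not\equiv0$ on a connected open set $\Omega\subseteq\mathbb{C}^n$ (Gunning and Rossi 1965, Chap. I). First, $\Omega\setminus g^{-1}(0)$ is connected. Second, the Taylor series of $g$ is not identically zero at any point. In particular, $g$ cannot vanish on a nonempty open subset of $\mathbb{R}^n$ contained in $\Omega$.

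**Proposition 5** *A computation tree that outputs $\mathrm{MMD}^2(\mathbf{x},\mathbf{y})$ for all real inputs makes at least $\log_2(n!)=\Omega(n\log n)$ comparisons on some input.*

*Proof* Write the input as $v=(\mathbf{x},\mathbf{y})\in\mathbb{R}^n$, and let $s_a$ be the label of $v_a$. On the open set $U_\pi$ where the coordinates are in a given strict order $\pi$, the statistic equals the entire function

$$
F_\pi(v)=2\sum_{a\text{ before }b\text{ in }\pi}C_{s_as_b}\,e^{\beta(v_a-v_b)}.
$$

For $a\ne b$ we have $\partial_a\partial_bF_\pi=-2\beta^2C_{s_as_b}e^{\pm\beta(v_a-v_b)}$, with the plus sign exactly when $a$ comes before $b$. No entry of $C$ is zero, so the $n!$ functions $F_\pi$ are distinct.

Each $U_\pi$ contains a nonempty open set $V_\pi$ whose points all reach the same leaf. To find it, descend from the root, starting with the set $U_\pi$. At a comparison, the tested value is continuous on the current set. If it is negative somewhere, keep the open subset where it is negative. Otherwise keep the whole set.

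The output at that leaf extends to a holomorphic function $G$ on a connected open set $\Omega\subseteq\mathbb{C}^n$ containing every input that reaches the leaf. Indeed, start with $\mathbb{C}^n$ and remove the zeros of the divisor at each division on the path. The divisor is nonzero at those inputs, so they are retained, and the set stays connected by the first fact.

Since $G=F_\pi$ on $V_\pi$, the second fact gives $G=F_\pi$ on $\Omega$. If two orders had the same leaf, their entire functions would agree on $\Omega$, and hence everywhere. So at least $n!$ leaves are reached, and the path to one of them contains at least $\log_2(n!)$ comparisons. □

## 5 Discussion

The theorem of Bodenham and Kawahara (2023) follows from one sort and one telescoping product, for arbitrary sample sizes $n_1,n_2\ge2$ and with ties allowed. The earlier proofs were already elementary, and ours uses the same property of the exponential as they do. The simplification is that the reduction to auxiliary sums, together with the lemmas supporting it, is no longer needed.

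The algorithm also becomes shorter, and evaluates $n-1$ exponentials where `euMMD` evaluates $2n-3$. As in `euMMD`, all of them lie in $(0,1]$. Exactness refers throughout to real arithmetic, and we have not studied rounding errors or running times in practice.

Proposition 5 shows that the cost of the sort cannot be avoided by a computation tree. It does not cover approximate computation, restricted inputs such as bounded integers, or machines with further operations such as rounding.
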